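# MULTIPLICATIVE CENSORING AT A FINITE TIME FROM INSTALLATION: MINIMAX DENSITY ESTIMATION BY A FACTORIZATION APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative censoring describes the time to the next event in a renewal process installed infinitely long ago. We study estimation of a waiting time density of smoothness $\alpha$, in $L^1$, from $n$ such times recorded at a known finite age $t$. Under an exponential moment, or a moment of order $p>2$, we determine the order of the minimax risk over sufficiently large balls when $t$ is large and grows at least logarithmically, respectively polynomially, with $n$. Under an exponential moment the rate exponent has infinitely many break points. We also find the age at which the equilibrium rate $n^{-\alpha/(2\alpha+3)}$ is reached. Under an exponential moment and for $\alpha>1$, it is asymptotically at most $2/(\alpha+1)$ times the age required by any estimator which also has that rate under multiplicative censoring. For a given bounded support a fixed, sufficiently large age is enough. Under either moment condition alone the density is not identified at any age.

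**Key words.** Multiplicative censoring; renewal process; forward recurrence time; nonlinear inverse problem; Wiener–Hopf factorization; minimax rate

**AMS subject classifications.** Primary, 62G07; Secondary, 60K05 62C20 45E10

**1. Introduction.** Suppose that $n$ independent renewal processes are installed at time $0$, inspected at time $t$, and followed until their next event. Let $Y_1,\dots,Y_n$ be the times from inspection to that event. We wish to estimate the common density $f$ of the waiting times. If $S$ is the survival function and $\mu$ the mean of $f$, then as $t\to\infty$ the law of $Y_i$ approaches the one with density

$$K_\infty f(y)=S(y)/\mu. \tag{1.1}$$

This is the law of a length biased waiting time multiplied by an independent uniform variable, that is, the multiplicative censoring model of Vardi [14].

Andersen and Hansen [1], motivated by times to the first redemption of a prescription, inverted this model by a singular value decomposition. Their root mean integrated square error is of order at most $n^{-\alpha/(2\alpha+3)}$ for smoothness $\alpha$. We call this the equilibrium rate. Their use of (1.1) presupposes that the inspection takes place far from installation. The actual density of the observations is

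$$K_tf(y)=\int_{[0,t]}f(t+y-s)\,U(ds),\qquad y>0, \tag{1.2}$$

where $U=\sum_{j\ge0}f^{*j}$ is the renewal measure. The operator $K_t$ is nonlinear. Since inverting (1.1) amounts to differentiation, even a small difference between (1.1) and (1.2) may matter. We ask how far from installation one has to be, and what can be achieved earlier.

Let $R(n,t)$ be the minimax $L^1$ risk over a sufficiently large ball of densities with smoothness $\alpha$ and bounded moment $\int wf$. Assume that $t$ is known and exceeds a constant, and that $w(t)\ge n^\tau$ for some fixed $\tau>0$. For $w(x)=(1+x)^p$, $p>2$, we prove

$$R(n,t)\asymp n^{-\alpha/(2\alpha+3)}+t^{-p\alpha/(\alpha+1)}. \tag{1.3}$$

For $w(x)=e^{\gamma x}$ we prove, with $q=e^{-\gamma t}$,

$$R(n,t)\asymp\min_{k\ge1}\Big\{q^{\alpha k/(\alpha+k)}+\max_{0\le m<k}(q^m/n)^{\alpha/(2\alpha+2m+3)}\Big\}. \tag{1.4}$$

Thus a single experiment exhibits all the degrees of ill-posedness $m+1=1,2,\dots$. The speed of convergence to equilibrium, which may be slower than $e^{-\gamma t}$, does not enter the exponents.

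The mechanism is the following. An oscillation of frequency $N$ near the origin enters (1.2) divided by $N$, whereas $f(t+y)$ enters undamped. The oscillation can therefore be cancelled by an $N$ times smaller copy near $t$. That copy is cancelled by one near $2t$, and so on, until the moment condition leaves no more room.

In the exponential case the equilibrium rate turns out to hold exactly when

$$\gamma t\ge\frac{\min(2,\alpha+1)}{2\alpha+3}\log n-O(1).$$

An estimator which also has this rate under (1.1) needs at least $\alpha+1$ in the numerator. For densities supported on $(0,1)$, as in [1], a fixed large age suffices, and the equilibrium rate is then minimax.

Multiplicative censoring has been studied extensively since [1]. For kernel and Laguerre estimators see [2, 5], and for minimax theory on the half-line see [3, 4]. Inference for stationary renewal processes under various sampling patterns is treated in [9, 13], and inference from discretely observed paths in [6, 7]. We know of no earlier statistical analysis of (1.2). Among our tools, the factorization (3.1) is a form of the classical Wald and Wiener–Hopf identities [8, Chapter XVIII], and the treatment of $U$ follows Stone [10, 11]. The main step is an exact *linear* equation, (3.2), for comparing two waiting time densities.

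Section 2 collects uniform renewal estimates. In Section 3 the operator is factorized and a stability inequality is derived. Estimators are studied in Section 4 and lower bounds in Section 5. The minimax rates follow in Section 6, and Section 7 lists what remains open.

**2. General theory.** Functions on $(0,\infty)$ are extended by zero, and densities are identified with measures. We write $\delta$ for the unit mass at $0$, $D$ for differentiation, and

$$\|v\|_b=\int_0^\infty e^{bx}|v(x)|\,dx,\qquad \|v\|=\|v\|_0 .$$

The weight $w$ is either $e^{\gamma x}$ with $\gamma>0$ (the exponential case) or $(1+x)^p$ with $p>2$ (the polynomial case). In both cases $w(x+y)\le w(x)w(y)$.

Fix $\alpha>0$, and let $r=\lfloor\alpha\rfloor+1$ and $\Delta_sf=f(\cdot+s)-f$. Let $\mathcal F$ consist of the probability densities on $(0,\infty)$ with

$$\int wf\le B,\qquad \|\Delta_s^rf\|\le Bs^\alpha\quad(s>0). \tag{2.1}$$

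A jump at the origin is allowed. Notice that $S\le B/w$. Put

$$R(n,t)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|,$$

where $\hat f$ is based on a sample of size $n$ from $K_tf$. In the exponential case, $\mathcal F_0$ denotes the members of $\mathcal F$ which vanish outside $(0,1)$, and $R_0(n,t)$ is the minimax risk over $\mathcal F_0$.

The constants $c$, $C$, $t_0$, and those implied by $\lesssim$ and $\asymp$, may depend on $\alpha,w,B$ and on the parameters $k,M,\lambda,\tau$ below. They never depend on $f$, $n$, $t$ or the resolution $N$.

*Smoothing.* Let $\kappa_0$ be a $C^\infty$ probability density supported in $[0,1/r]$, and put

$$\kappa(s)=\sum_{j=1}^r(-1)^{j-1}\binom rj j^{-1}\kappa_0(s/j).$$

For $N\ge1$ define

$$v_N(x)=N\int\kappa(N(y-x))\,v(dy),\qquad x\in\mathbb R .$$

This operation commutes with convolution, and $v_N(x)$ depends only on $v$ restricted to $[x,x+1/N]$. Since $f_N-f=(-1)^{r-1}\int\Delta^r_{s/N}f\,\kappa_0(s)\,ds$, we have

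$$\|f_N-f\|\le BN^{-\alpha},\qquad \|D^jv_N\|_b\lesssim N^j\|v\|_b\quad(b\ge0). \tag{2.2}$$

*The renewal measure.* Let

$$\varphi(z)=\int e^{-zx}f(x)\,dx,\qquad \Phi(z)=\frac{1-\varphi(z)}z=\int_0^\infty e^{-zx}S(x)\,dx .$$

Take $b=\gamma/2$ in the exponential case and $b=0$ in the polynomial case. By (2.2) and the Cauchy–Schwarz inequality, $\|f-f_N\|_b\lesssim N^{-\alpha/2}$. For $\operatorname{Re}z\ge-b$, integration by parts gives $|\int_0^\infty e^{-zx}f_N|\lesssim N/|z|$. Choosing $N=|z|^{1/2}$ when $|z|\ge1$, we obtain

$$|\varphi(z)|\lesssim(1+|z|)^{-c},\qquad \operatorname{Re}z\ge-b. \tag{2.3}$$

Next we show that

$$|\Phi(z)|\gtrsim(1+|z|)^{-1},\qquad\operatorname{Re}z\ge0. \tag{2.4}$$

For large $|z|$ this follows from (2.3). If it failed on a bounded set, then by tightness and the bound $S\le B/w$ some weak limit of members of $\mathcal F$ would have $\Phi(z)=0$ at a point with $\operatorname{Re}z\ge0$. Such a law is concentrated at $0$ or on a lattice. This is impossible, because the limit satisfies (2.3). In particular $\mu=\Phi(0)\asymp1$.

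For an integer $J$ write

$$U=V+u,\qquad V=\sum_{j<J}f^{*j},\qquad u=f^{*J}*U. \tag{2.5}$$

The Laplace transform of $u$ is $\varphi^J/(z\Phi)$. Given $k\ge1$, the bounds (2.3) and (2.4) show that $u$ and $f^{*J}$ belong to $C^k(\mathbb R)$ when $J$ is large.

In the exponential case $\Phi'$ is uniformly bounded on $\operatorname{Re}z\ge-\gamma/2$. Together with (2.3), this extends (2.4) to $\operatorname{Re}z\ge-2a$ for some $a\in(0,\gamma/4]$. Moving the inversion contour to $\operatorname{Re}z=-2a$, past the pole at $0$, gives

$$|D^jf^{*J}(x)|+|D^j(u-1/\mu)(x)|\lesssim e^{-2ax},\qquad x>0,\ 0\le j\le k. \tag{2.6}$$

In the polynomial case let $\psi_j=D(f^{*j}*U)$, with transform $\varphi^j/\Phi$. The derivatives $\varphi'$ and $\Phi'$ are bounded on the imaginary axis. Hence, for each large $j$, this transform and its derivative are uniformly bounded in $L^1\cap L^2$ there. It follows that $\sup|\psi_j|$, $\int(1+x^2)\psi_j^2$ and $\|\psi_j\|$ are uniformly bounded, and that $\int\psi_j=1/\mu$. Differentiating the transform yields

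$$x\psi_j=j\,(xf)*\psi_{j-1}-(xS)*\psi_{\lfloor j/2\rfloor}*\psi_{\lceil j/2\rceil}.$$

Suppose that $\psi_j=O((1+x)^{-s})$ for each large $j$, where $0\le s\le p-1$. The first term on the right is then $O((1+x)^{-s})$, since $\int x(1+x)^sf\le B$. So is the second, since each of its factors is integrable and $O((1+x)^{-s})$. Thus $s$ may be replaced by $s+1$. Starting from $s=0$, finitely many steps give, for $J$ large,

$$|u'(x)|\lesssim(1+x)^{-p},\qquad u(\infty)=1/\mu. \tag{2.7}$$

We have obtained the following.

**Proposition 2.1.** *For every $k\ge1$ there is a $J$ such that (2.5) satisfies (2.6), respectively (2.7), uniformly over $\mathcal F$. Moreover $u(0)=0$, $\int w\,dV\lesssim1$, $U[x,x+2]\lesssim1$, and $u(x)\ge c$ for $x\ge t_0-1$.*

*The sampling error.* Let $g=K_tf$, let $G_n$ be the empirical measure of the sample, and let $U_t$ be the restriction of $U$ to $[0,t]$. For $i\ge0$,

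$$\mathbf P(i\le Y_1\le i+2)=\int_i^\infty f(x)\,U_t[t+i-x,\,t+i+2-x]\,dx\lesssim 1/w(i).$$

The variance of $D^j(G_n)_N(y)$ is at most $CN^{2j+2}n^{-1}\mathbf P(y\le Y_1\le y+1/N)$. The Cauchy–Schwarz inequality therefore gives

$$\mathbf E\int_i^{i+1}|D^j(G_n-g)_N|\lesssim N^{j+1/2}\{n\,w(|i|)\}^{-1/2},\qquad i=-1,0,1,\dots \tag{2.8}$$

To the left of $-1$ the integrand vanishes.

**3. Factorization of the operator.**

**3.1. A linear equation.** On $[0,t]$ we have $f*U_t=U_t-\delta$, and on $(t,\infty)$ we have (1.2). Together these say that

$$(\delta-f)*U_t=\delta-g(\cdot-t). \tag{3.1}$$

Let $\tilde f$ be a second member of $\mathcal F$, and mark the objects belonging to it by a tilde. Put

$$h=(\tilde f-f)*\tilde U,\qquad e=(\tilde g-g)*\tilde U .$$

Then $(\delta-f)*\tilde U=\delta+h$ and $\tilde f-f=h-\tilde f*h$. Subtract the two versions of (3.1) and convolve with $\tilde U$. The result is $U_t+h*U_t-\tilde U_t=e(\cdot-t)$. Since $U_t$ and $\tilde U_t$ vanish beyond $t$,

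$$(h*U_t)(t+y)=e(y),\qquad y>0. \tag{3.2}$$

For functions on $(0,\infty)$ define

$$Tv(y)=\int_{[0,t]}v(y+t-s)\,V(ds),$$

$$\Lambda v(y)=u(t)v(y)-\int_0^tu'(s)\,v(y+t-s)\,ds .$$

These are linear combinations of left shifts, so $T$, $\Lambda$ and $D$ commute on $C^\infty(0,\infty)$.

Our smoothing only looks to the right. It can therefore be applied to (1.2) and (3.2) on $y>0$. Differentiating in $y$, and integrating by parts in the term containing $u$, we arrive at

$$(\Lambda-TD)f_N=-Dg_N,\qquad(\Lambda-TD)h_N=-De_N\qquad\text{on }(0,\infty). \tag{3.3}$$

**3.2. Stability under an exponential moment.** Fix $k\ge1$ and let $q=e^{-\gamma t}$. A left shift by $s$ has norm at most $e^{-bs}$ for $\|\cdot\|_b$. Hence

$$\|Tv\|_b\lesssim e^{-bt}\|v\|_b\quad(0\le b\le\gamma),\qquad \|\Lambda v-v/\mu\|_a\lesssim e^{-at}\|v\|_a, \tag{3.4}$$

the second bound by (2.6). For $t\ge t_0$ it follows that $\|\Lambda v\|_a\asymp\|v\|_a$ whenever $\|v\|_a<\infty$. This applies to $h_N$, because on $(0,\infty)$

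$$h=(\tilde f-f)*\tilde V+(\tilde f-f)*(\tilde u-1/\tilde\mu)+(S-\tilde S)/\tilde\mu .$$

Now use (3.3) in the identity

$$\Lambda^k-(TD)^k=\sum_{m<k}\Lambda^{k-1-m}(TD)^m(\Lambda-TD).$$

This gives

$$\|h_N\|_a\lesssim\|T^kD^kh_N\|_a+\sum_{m<k}\|T^mD^{m+1}e_N\|_a. \tag{3.5}$$

*The left side.* Let $d=\tilde f-f$ and $\sigma=\int_{-1/N}^0|h_N|$. We have $d_N=h_N-\tilde f*h_N$ on $\mathbb R$, so by (2.2)

$$\sigma\lesssim\int_0^{1/N}|h|\lesssim\int_0^{1/N}|d|\lesssim N^{-\alpha}+\|h_N\|_a+\sigma\int_0^{2/N}\tilde f .$$

The last integral is at most $\exp(2)\,\tilde\varphi(N)$, which tends to zero uniformly by (2.3). For large $N$ the last term can thus be absorbed, while for bounded $N$ we simply use $\sigma\lesssim1$. Consequently

$$\sigma\lesssim N^{-\alpha}+\|h_N\|_a,\qquad \|d\|\le2BN^{-\alpha}+2\|h_N\|+\sigma\lesssim N^{-\alpha}+\|h_N\|_a. \tag{3.6}$$

*The first term on the right.* Iterating $h=d+\tilde f*h$ gives

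$$D^kh_N=D^k(d*\tilde V)_N+(D^k\tilde f^{*J})*h_N .$$

Here $\|d*\tilde V\|_\gamma\lesssim1$. Apply (3.4) with $b=\gamma$ to the first summand and with $b=a$ to the second. By (2.2) and (2.6),

$$\|T^kD^kh_N\|_a\lesssim(Nq)^k+e^{-akt}(\|h_N\|_a+\sigma). \tag{3.7}$$

If $f,\tilde f\in\mathcal F_0$, then $V$ and $d*\tilde V$ are supported in $[0,J]$. For $t\ge2J$ the operator $T$ then annihilates the first summand, and $(Nq)^k$ can be omitted.

*The sum on the right.* Let $W(y)=\min(e^{ay},e^{\gamma y})$ for $y\in\mathbb R$, and define the seminorm

$$|v|_*=\int_{\mathbb R}|v_N|\,W+\sum_{m<k}\int_{\mathbb R}|D^{m+1}v_N(y)|\,W(y-mt)\,dy. \tag{3.8}$$

With $v=\tilde g-g$ we have

$$D^{m+1}e_N=\tilde V*D^{m+1}v_N+(D^{m+1}\tilde u)*v_N .$$

By (2.6) and (3.4), the second summand contributes at most $C\int|v_N|W$ to (3.5). For the first, notice that

$$e^{a(x+s)}\mathbf 1(x+s>0)\le e^{\gamma s}W(x),\qquad x\in\mathbb R,\ s\ge0 .$$

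Its contribution is therefore at most

$$\int e^{\gamma s}(V^{*m}*\tilde V)(ds)\int_{\mathbb R}|D^{m+1}v_N(y)|\,W(y-mt)\,dy ,$$

and the first factor is bounded. Hence the sum in (3.5) is at most $C|\tilde g-g|_*$.

Insert these bounds in (3.5). For $t\ge t_0$ the multiple of $\|h_N\|_a$ arising from (3.6) and (3.7) is absorbed on the left. A final use of (3.6) gives the stability inequality.

**Proposition 3.1.** *In the exponential case let $k\ge1$, $t\ge t_0$ and $N\ge1$. For all $f,\tilde f\in\mathcal F$,*

$$\|\tilde f-f\|\lesssim N^{-\alpha}+(Nq)^k+|K_t\tilde f-K_tf|_* .$$

*On $\mathcal F_0$ the middle term can be omitted. In particular, letting $N\to\infty$, $K_t$ is one-to-one on $\mathcal F_0$.*

**4. Asymptotic properties of the estimators.** The rates will be expressed through the resolutions

$$\xi_k=w(kt)^{1/(\alpha+k)}\quad(k\ge1),\qquad \eta_m=\{n\,w(mt)\}^{1/(2\alpha+2m+3)}\quad(m\ge0),$$

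and $N_k=\min(\xi_k,\eta_0,\dots,\eta_{k-1})$. The equilibrium rate is $\eta_0^{-\alpha}$.

In the exponential case we use a minimum distance estimator. Choose a sequence in $\mathcal F$ whose image under $K_t$ is dense in $K_t\mathcal F$ for the separable seminorm (3.8). Let $\hat f$ be its first member for which $|G_n-K_t\hat f|_*$ is within $1/n$ of the infimum. Then

$$|K_t\hat f-g|_*\le2|G_n-g|_*+1/n .$$

Since $a<\gamma/2<\gamma$, we have $\sum_iW(i+1-mt)e^{-\gamma i/2}\lesssim q^{m/2}$. Hence (2.8) and Proposition 3.1 give

$$\mathbf E\|\hat f-f\|\lesssim N^{-\alpha}+(Nq)^k+\sum_{m<k}N^{m+3/2}(q^m/n)^{1/2}.$$

For $N=N_k$ every term is at most $N^{-\alpha}$. For bounded support we minimize over $\mathcal F_0$ instead, with $k=1$ and $N=\eta_0$. This proves the following.

**Proposition 4.1.** *In the exponential case, $R(n,t)\lesssim N_k^{-\alpha}$ for each $k\ge1$, all $n$ and all $t\ge t_0$. Moreover $R_0(n,t)\lesssim n^{-\alpha/(2\alpha+3)}$ for all $n$ and all $t\ge t_0$.*

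In the polynomial case no correction for the age is needed apart from the choice of $N$. Let $Z$ be the positive part of $-D(G_n)_N$ on $(0,\infty)$. Put $\hat f=Z/\|Z\|$, or any fixed density if $Z=0$. This is a kernel version of the derivative estimator in [1, Remark 3.1], transformed back to the waiting time density.

We have $\int_s^\infty|D^jf_N|\lesssim N^jS(s)$, and $S(t-s)\le Bw(s)/w(t)$. The first equation of (3.3), together with (2.7), therefore gives

$$\|Dg_N+u(t)f_N\|\lesssim N\int_{[0,t]}S(t-s)\,V(ds)+\int_0^t|u'(s)|S(t-s)\,ds\lesssim N/w(t).$$

Furthermore $\|\hat f-f\|\le2\|Z-u(t)f\|/u(t)$, and the bounds (2.8) are summable because $p>2$. Thus

$$\mathbf E\|\hat f-f\|\lesssim N^{-\alpha}+N/w(t)+N^{3/2}n^{-1/2},$$

and the choice $N=N_1$ yields the next result.

**Proposition 4.2.** *In the polynomial case, $R(n,t)\lesssim\xi_1^{-\alpha}+\eta_0^{-\alpha}$ for all $n$ and all $t\ge t_0$.*

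*Remark 4.1.* Both propositions remain true if the processes have different known ages $t_i\ge t$. Replace $K_t$, $T$ and $\Lambda$ by their averages over $i$. Equations (3.3) can be averaged, the averaged operators commute, and all bounds persist because $W$ and $w$ are increasing.

**5. Lower bounds.** From now on $B$ is assumed to exceed a constant depending on $\alpha$ and $w$.

We use the following consequence of the Varshamov–Gilbert bound and Fano's method [12, Lemma 2.9 and Theorem 2.5]. Let $N\ge8$, and suppose that densities $f_\theta$, $\theta\in\{0,1\}^N$, satisfy

$$\|f_\theta-f_{\theta'}\|\ge\frac{A}{N}\sum_i|\theta_i-\theta_i'|,\qquad n\int\frac{(K_tf_\theta-K_tf_0)^2}{K_tf_0}\le\frac N{200}. \tag{5.1}$$

Then the minimax risk over these densities is at least an absolute constant times $A$.

Smoothness will be checked by the following observation. If $\|v\|\le\varepsilon$ and $\|D^rv\|\le\varepsilon N^r$, then

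$$\|\Delta_s^rv\|\le2^r\varepsilon\min\{1,(Ns)^r\}\le2^r\varepsilon N^\alpha s^\alpha. \tag{5.2}$$

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$. For integers $M\ge0$ and $N$, and a small constant $c_0$, put

$$\varepsilon=c_0N^{-\alpha},\qquad \chi(x)=\varepsilon N^{-M-1}\sum_{i=0}^{N-1}\theta_i\,\zeta(N(x-1)-i). \tag{5.3}$$

The function $\chi$ is supported in $(1,2)$.

**5.1. A chain of cancellations.** Fix $M$, and let $N$ be an integer, larger than a suitable constant, with

$$N\ge\max(\xi_1,\dots,\xi_M,\eta_M). \tag{5.4}$$

*The base density.* Let $\lambda=2\gamma$ in the exponential case and $\lambda=1$ in the polynomial case. Put $\rho_m=2^{-m}/w(mt)$, so that $\rho_l\rho_m\le\rho_{l+m}$. Choose $H\in C^\infty(\mathbb R)$ with $0\le H(x)\le e^{-\lambda x}$, vanishing for $x\le0$ and equal to $e^{-\lambda x}$ for $x\ge1$. Let

$$\tilde f(x)=(\lambda-\nu)e^{-\lambda x}+\sum_{m\ge1}\rho_mH(x-mt),\qquad x>0,$$

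where $\nu\in(0,1/w(t)]$ makes the integral one. The quantities $\int w\tilde f$ and $\|D^r\tilde f\|$ are bounded independently of $t$ and $M$. Put $\beta=(\lambda-\nu)e^{-\nu t}$, and take $t_0>3$ so large that $\beta\ge\lambda/2$.

The envelope

$$\Xi(x)=\sum_{m\ge0}\rho_me^{-\lambda(x-mt)}\mathbf 1(x\ge mt+1)$$

has bounded integral and satisfies

$$\Xi\lesssim\tilde f\lesssim\Xi(\cdot+1),\qquad \rho_m\,\Xi(x-mt-s)\le e^{\lambda s}\,\Xi(x)\quad(m,s\ge0). \tag{5.5}$$

The renewal measure on $[0,t]$ depends only on the density on $[0,t]$. Thus $\tilde U_t=\delta+(\lambda-\nu)e^{-\nu x}\mathbf 1_{[0,t]}(x)$, and for $v\in C_c^\infty$

$$\tilde U_t*(D+\nu)v=(D+\lambda)v-\beta v(\cdot-t). \tag{5.6}$$

*The perturbations.* For $0\le m\le M$ define

$$\chi_m=\beta^{m-M}(D+\lambda)^{M-m}\chi,\qquad h_m=(D+\nu)\chi_m,\qquad h=\sum_{m=0}^Mh_m(\cdot-mt).$$

By (5.6), the convolution of $h$ with $\tilde U_t$ telescopes:

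$$\tilde U_t*h=(D+\lambda)\chi_0-\beta\chi(\cdot-(M+1)t). \tag{5.7}$$

Each $h_m$ is supported in $(1,2)$, and $|D^jh_m|\lesssim\varepsilon N^{j-m}$. By (5.4), $|h_m|\le Cc_0\rho_m$. It follows from (5.5) that each of $|h|$, $\tilde f*|h|$ and $\Xi*|h|$ is at most $Cc_0\Xi$. For small $c_0$ we may therefore define

$$f_\theta=\tilde f+(h-\tilde f*h)*\sum_{j\ge0}(-h)^{*j},$$

and we have $|f_\theta-\tilde f|\le\tilde f/2$ and $\|h\|\le1/2$. The perturbation has integral zero, and

$$\|D^j(f_\theta-\tilde f)\|\le4\|D^jh\|\lesssim\varepsilon N^j .$$

By (5.2), $f_\theta\in\mathcal F$. For $\theta=0$ we recover $\tilde f$.

*The observations.* By construction $(\delta-f_\theta)*(\delta+h)=\delta-\tilde f$. The renewal measure of $f_\theta$ is the convolution inverse of $\delta-f_\theta$, so it equals $\tilde U*(\delta+h)$. By (5.7) its restriction to $[0,t]$ is

$$\tilde U_t+(D+\lambda)\chi_0=\tilde U_t*(\delta+h)+\beta\chi(\cdot-(M+1)t).$$

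Convolving with $\delta-f_\theta$ and using (3.1), we get the exact formula

$$K_tf_\theta=\tilde g-\beta\,(\chi-f_\theta*\chi)(\cdot-Mt).$$

By (5.5),

$$|K_tf_\theta-\tilde g|(y)\lesssim\varepsilon N^{-M-1}\,\Xi(y-Mt),$$

and also

$$\tilde g(y)\ge\beta\int_0^1\tilde f(y+s)\,ds\gtrsim\Xi(y)\ge\rho_M\,\Xi(y-Mt).$$

Since $N\ge\eta_M$, it follows that

$$n\int\frac{(K_tf_\theta-\tilde g)^2}{\tilde g}\lesssim n\,w(Mt)\,\varepsilon^2N^{-2M-2}\le c_0^2N .$$

This is the second condition in (5.1) when $c_0$ is small.

*Separation.* On $(0,2)$ the terms of second and higher order in $h$ vanish, so there $h_0=\tilde U*(f_\theta-\tilde f)$. Hence $\|f_\theta-f_{\theta'}\|$ is at least a constant times the $L^1$ distance between the corresponding functions $h_0$. Each coordinate in which $\theta$ and $\theta'$ differ contributes

$$\varepsilon N^{-1}\{\beta^{-M}\|D^{M+1}\zeta\|+O(1/N)\}$$

to that distance. Thus (5.1) holds with $A\asymp\varepsilon$. Taking the smallest admissible $N$, we conclude the following.

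**Proposition 5.1.** *In both cases, for each $M\ge0$, all $n$ and all $t\ge t_0$,*

$$R(n,t)\gtrsim\max(\xi_1,\dots,\xi_M,\eta_M)^{-\alpha}.$$

**5.2. Bounded support.** Let $\tilde f\in C^\infty(\mathbb R)$ be a fixed density, positive exactly on $(0,1)$. Take $M=0$ in (5.3), and put $v(x)=\chi(3x)$ and $f_\theta=\tilde f+v'$. For small $c_0$ these densities belong to $\mathcal F_0$ and satisfy the first condition in (5.1) with $A\asymp\varepsilon$.

Let $U=V+u$ be the renewal measure of $f_\theta$, and let $t\ge\max(t_0,2J+2)$. Then

$$(K_tf_\theta-\tilde g)(y)=\int_0^1v'(y+s)\,u(t-s)\,ds+\int_0^1\tilde f(y+s)\,(u-\tilde u)(t-s)\,ds .$$

The first integral vanishes for $y>2/3$, and is $O(\varepsilon/N)$ by partial integration. For the second, note that $U-\tilde U=v*D(U*\tilde U)$. Beyond $2J$ we have $D(U*\tilde U)=u'*\tilde U+V*\tilde u'$, which is bounded by Proposition 2.1. So the second integral is $O(\varepsilon\tilde S(y)/N)$.

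Since $\tilde g\gtrsim\tilde S$ and $\tilde S(2/3)>0$, we get $|K_tf_\theta-\tilde g|\lesssim\varepsilon N^{-1}\tilde g$. The second condition in (5.1) therefore holds for $N\ge\eta_0$ and small $c_0$.

**Proposition 5.2.** *For all $n$ and all $t\ge t_0$, $R_0(n,t)\gtrsim n^{-\alpha/(2\alpha+3)}$.*

**5.3. Two exact coincidences.** We first quantify the cost of relying on (1.1). In (5.3) take $M=0$, all $\theta_i=1$ and $N=\lceil\xi_1\rceil$. Let $H_0\in C_c^\infty(0,3)$ be a probability density which is positive on $[1,2]$. Then $v=H_0/w(t)+\chi$ is nonnegative for small $c_0$.

Keep $\lambda$ as in Section 5.1, and now put $\nu=\lambda/w(t)$ and $\beta=(\lambda-\nu)e^{-\nu t}$. The density

$$f(x)=(\lambda-\nu)e^{-\lambda x}+v(x-t)$$

belongs to $\mathcal F$, and its renewal density on $[0,t]$ is $(\lambda-\nu)e^{-\nu x}$. Differentiating (1.2), we find for $g=K_tf$ that

$$-g'=\beta f-(D+\lambda)v+\nu g,\qquad g(0+)=\beta .$$

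The middle term is supported in $(0,3)$ and tends to zero uniformly as $t\to\infty$. For $t\ge t_0$, therefore, $f^\sharp=-g'/\beta$ is a probability density, and $K_\infty f^\sharp=g$.

The middle term satisfies (2.1) with a fixed constant, by (5.2). The last term is a combination of left shifts of $f$ with total weight at most $\nu(1+\lambda t)$, which tends to zero. Hence $f^\sharp\in\mathcal F$. Finally,

$$\|f^\sharp-f\|\ge c\|\chi'\|-C/w(t)\gtrsim\xi_1^{-\alpha}.$$

**Proposition 5.3.** *In both cases, for $t\ge t_0$ there are $f,f^\sharp\in\mathcal F$ with $K_tf=K_\infty f^\sharp$ and $\|f-f^\sharp\|\gtrsim w(t)^{-\alpha/(\alpha+1)}$. Consequently an estimator can have maximal risk $O(n^{-\alpha/(2\alpha+3)})$ over $\mathcal F$ under both (1.1) and (1.2) only if $w(t)\gtrsim n^{(\alpha+1)/(2\alpha+3)}$.*

Next we show that $K_t$ is never one-to-one on $\mathcal F$. Let $t>0$ be arbitrary and $\tilde f(x)=\lambda e^{-\lambda x}$. The Laplace transform of $\tilde U_t$ is $(z+\lambda-\lambda e^{-zt})/z$.

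Consider the curve of points $z=-\vartheta+i\omega$ with $\vartheta\ge\lambda$, $\omega>0$ and $|z+\lambda|=\lambda e^{\vartheta t}$. On it the transform vanishes whenever $\omega t+\arg(z+\lambda)\in2\pi\mathbb Z$. This expression is continuous in $\vartheta$ and tends to infinity, so a zero exists. For $t\ge t_0$ it increases by more than $2\pi$ on $\lambda\le\vartheta\le\lambda+1/t$. We then choose the zero in that range, so that $|z|\asymp\omega\asymp e^{\lambda t}$.

Let $\varepsilon=c_0(1+|z|)^{-\alpha}$ and $h(x)=\varepsilon e^{-\vartheta x}\sin\omega x$ for $x>0$. By the choice of $z$, the function $\tilde U_t*h$ vanishes beyond $t$. Laplace transforms show that the convolution inverse of $\delta+h$ is $\delta-v$, where

$$v(x)=\varepsilon\frac{\omega}{\omega'}e^{-\vartheta x}\sin\omega'x,\qquad \omega'=(\omega^2+\varepsilon\omega)^{1/2}.$$

Put $f=\tilde f+v-\tilde f*v$. With $z'=-\vartheta+i\omega'$ we have $|z'+\lambda|\ge\lambda$ and

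$$(\tilde f*v)(x)=\lambda\varepsilon\frac{\omega}{\omega'}\operatorname{Im}\frac{e^{z'x}-e^{-\lambda x}}{z'+\lambda}.$$

Hence $|D^j(f-\tilde f)(x)|\lesssim\varepsilon(1+|z|)^je^{-\lambda x}$, and $f\in\mathcal F$ for small $c_0$ by (5.2).

Since $\delta-f=(\delta-\tilde f)*(\delta-v)$, the renewal measure of $f$ is $\tilde U*(\delta+h)$. Its restriction to $[0,t]$ is $\tilde U_t*(\delta+h)$, so (3.1) gives $K_tf=K_t\tilde f$. Finally $v=\tilde U*(f-\tilde f)$, whence $(1+\lambda)\|f-\tilde f\|\ge\int_0^1|v|$. The last integral is positive, and of order $\varepsilon$ for $t\ge t_0$.

**Proposition 5.4.** *In both cases and for every $t>0$, the class $\mathcal F$ contains an exponential density and a different smooth density with the same forward recurrence law at age $t$. Thus $\inf_nR(n,t)>0$. For $t\ge t_0$ the infimum is at least $ce^{-\alpha\lambda t}$.*

*Remark 5.1.* In the exponential case any $\lambda>\gamma$ may be used here, provided $B$ is large enough in terms of $\lambda$. On the other hand, Proposition 4.1 gives $\inf_nR(n,t)\lesssim e^{-\alpha\gamma tk/(\alpha+k)}$ for every $k$. The two exponents approach $\alpha\gamma$ from opposite sides.

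**6. Minimax rates and the required age.** It remains to match the bounds. Assume that $w(t)\ge n^\tau$.

In the exponential case put $L=\lceil1/\tau\rceil$ and $N^*=\max_{k\le L}N_k$. Since $w(Lt)\ge n$, we have $\eta_L\le\xi_L$. There is an $M\le L$ with $\eta_M\le N^*$. Otherwise $N_L\le N^*$ would force $N_L=\xi_L\ge\eta_L>N^*$, a contradiction.

Take the smallest such $M$. For $1\le k\le M$, the numbers $\eta_0,\dots,\eta_{k-1}$ exceed $N^*$, so $\xi_k=N_k\le N^*$. Proposition 5.1 gives $R(n,t)\gtrsim(N^*)^{-\alpha}$, and Proposition 4.1 gives the reverse inequality. For $k>L$ we have $N_k\le\eta_M\le N^*$. Thus $N^*=\max_{k\ge1}N_k$, which proves (1.4).

In the polynomial case $w(mt)\asymp w(t)$ for fixed $m\ge1$. If $M$ is large in terms of $\tau$ and $\alpha$, then $\max(\xi_1,\dots,\xi_M,\eta_M)\lesssim\xi_1$. Proposition 5.1, applied with this $M$ and with $M=0$, matches Proposition 4.2. Together with Propositions 4.1 and 5.2 for bounded support, this gives the main result.

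**Theorem 6.1.** *Let $\alpha>0$ and $\tau>0$, and let $B$ be sufficiently large in terms of $\alpha$ and $w$. There is a $t_0$ such that the following hold uniformly in $n\ge1$ and $t\ge t_0$.*

(i) *If $w(x)=e^{\gamma x}$ and $w(t)\ge n^\tau$, then, with $q=e^{-\gamma t}$,*

$$R(n,t)\asymp\min_{k\ge1}\Big\{q^{\alpha k/(\alpha+k)}+\max_{0\le m<k}(q^m/n)^{\alpha/(2\alpha+2m+3)}\Big\}.$$

(ii) *If $w(x)=(1+x)^p$, $p>2$, and $w(t)\ge n^\tau$, then*

$$R(n,t)\asymp n^{-\alpha/(2\alpha+3)}+t^{-p\alpha/(\alpha+1)}.$$

(iii) *For densities supported on $(0,1)$, $R_0(n,t)\asymp n^{-\alpha/(2\alpha+3)}$, with no relation required between $n$ and $t$.*

The age needed for the equilibrium rate $\eta_0^{-\alpha}$ can be found without the restriction $w(t)\ge n^\tau$. In both cases $w(t)\gtrsim\eta_0^{\alpha+1}$ is sufficient, because it gives $N_1\gtrsim\eta_0$. In the exponential case $w(t)\gtrsim\eta_0^2$ is also sufficient. It gives $\eta_m\gtrsim\eta_0$ for each $m$, and $\xi_k\gtrsim\eta_0$ for $k\ge\alpha$.

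Conversely, suppose the equilibrium rate holds, and fix $M\ge1$. By Proposition 5.1, either $w(mt)\gtrsim\eta_0^{\alpha+m}$ for some $1\le m\le M$, or $w(Mt)\gtrsim\eta_0^{2M}$. Take $M=1$ in the exponential case and $2M\ge\alpha+1$ in the polynomial case. We obtain the following.

**Corollary 6.2.** *Let $B$ be as in Theorem 6.1 and let $t_n\to\infty$. Then $R(n,t_n)=O(n^{-\alpha/(2\alpha+3)})$ if and only if*

$$\gamma t_n\ge\frac{\min(2,\alpha+1)}{2\alpha+3}\log n-O(1)$$

*in the exponential case, and if and only if*

$$p\log t_n\ge\frac{\alpha+1}{2\alpha+3}\log n-O(1)$$

*in the polynomial case.*

*Remark 6.1.* If $\gamma t=s\log n$ with $s>0$ fixed, then (i) reads $R(n,t)\asymp n^{-\alpha x(s)}$, where

$$x(s)=\max_{k\ge1}\min\Big\{\frac{sk}{\alpha+k},\ \min_{0\le m<k}\frac{1+sm}{2\alpha+2m+3}\Big\}.$$

This function is piecewise linear on $(0,\infty)$. It satisfies $x(s)<s$, while $x(s)/s\to1$ as $s\to0$. It therefore has infinitely many break points. For $\alpha=2$ the first pieces are as follows.

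| Range of $s$ | Order of $R(n,t)$ |
|---|---|
| $[2/7,\ \infty)$ | $n^{-2/7}$ |
| $[5/23,\ 2/7]$ | $n^{-(2+4s)/11}$ |
| $[5/24,\ 5/23]$ | $n^{-6s/5}$ |
| $[3/17,\ 5/24]$ | $n^{-(2+6s)/13}$ |

By Proposition 5.3, an estimator with rate $n^{-2/7}$ under multiplicative censoring cannot retain that rate unless $s\ge3/7$.

**7. Final Remarks.** The estimators above use $\alpha$, $w$ and $B$, and the minimum distance estimator is not presented in a form suited to computation. A data-driven choice of $N$ and $k$, and an algorithm based on the linear equation (3.2), would be of practical value.

Two ranges of the age are not settled. When $w(t)$ grows more slowly than every power of $n$, Propositions 4.1, 4.2, 5.1 and 5.4 give bounds, but we have not determined the exact order of the risk. For bounded support we have not determined the smallest age from which $K_t$ is one-to-one on $\mathcal F_0$.

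Finally, the construction in Section 5.1 uses little about $w$ beyond submultiplicativity. This suggests that $(\max_kN_k)^{-\alpha}$ also governs the risk for weights such as $\exp(x^\vartheta)$, $0<\vartheta<1$, at least up to logarithmic factors. We have not proved the corresponding upper bound.

## REFERENCES

[1] K. E. Andersen and M. B. Hansen, *Multiplicative censoring: density estimation by a series expansion approach*, J. Statist. Plann. Inference, 98 (2001), pp. 137–155.

[2] M. Asgharian, M. Carone, and V. Fakoor, *Large-sample study of the kernel density estimators under multiplicative censoring*, Ann. Statist., 40 (2012), pp. 159–187.

[3] D. Belomestny and A. Goldenshluger, *Nonparametric density estimation from observations with multiplicative measurement errors*, Ann. Inst. H. Poincaré Probab. Statist., 56 (2020), pp. 36–67.

[4] S. Brenner Miguel, F. Comte, and J. Johannes, *Spectral cut-off regularisation for density estimation under multiplicative measurement errors*, Electron. J. Statist., 15 (2021), pp. 3551–3573.

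[5] E. Brunel, F. Comte, and V. Genon-Catalot, *Nonparametric density and survival function estimation in the multiplicative censoring model*, TEST, 25 (2016), pp. 570–590.

[6] F. Comte and C. Duval, *Statistical inference for renewal processes*, Scand. J. Statist., 45 (2018), pp. 164–193.

[7] C. Duval, *Nonparametric estimation of a renewal reward process from discrete data*, Math. Methods Statist., 22 (2013), pp. 28–56.

[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, Wiley, New York, 2nd ed., 1971.

[9] R. D. Gill and N. Keiding, *Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns*, Lifetime Data Anal., 16 (2010), pp. 571–579.

[10] C. Stone, *On moment generating functions and renewal theory*, Ann. Math. Statist., 36 (1965), pp. 1298–1301.

[11] C. Stone, *On absolutely continuous components and renewal theory*, Ann. Math. Statist., 37 (1966), pp. 271–275.

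[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[13] Y. Vardi, *Nonparametric estimation in renewal processes*, Ann. Statist., 10 (1982), pp. 772–785.

[14] Y. Vardi, *Multiplicative censoring, renewal processes, deconvolution and decreasing density: Nonparametric estimation*, Biometrika, 76 (1989), pp. 751–761.
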